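\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\argmin}{\mathop{\rm arg~min}\limits}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\row}{\mathrm{row}}
\begin{document}
\title{The minimax $l_q$ rates and the Dantzig Selector for Cox's Proportional Hazards Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimation of an $S$-sparse regression parameter in Cox's model is studied in every $l_q$ norm, $1\le q\le\infty$, for $S$ up to the order $n/\log p$. When the inverse information matrix has bounded absolute row sums and $p\ge S^{2+\nu}$ for some $\nu>0$, we prove that the minimax rate is
\[S^{1/q}\sqrt{\frac{\log p}{n}}+\frac{S\log p}{n}.\]
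The Dantzig selector attains it for $q\le2$ and for $q=\infty$, and attains it for all $q$ at once if the fitted relative risks are capped. No estimator avoids the second term, even when the information matrix is diagonal.
\end{abstract}

\section{Introduction}
The model of Cox (1972) is the standard regression model for censored survival times, and its large sample theory with a fixed number $p$ of covariates was given by Andersen and Gill (1982). When $p$ exceeds the sample size $n$ and the true parameter $\beta_0$ has at most $S$ non-zero components, the partial likelihood has to be regularized. One may add a penalty to it (Tibshirani (1997), Bradic {\it et al}.\ (2011), Huang {\it et al}.\ (2013)), or constrain its gradient.

The latter idea comes from Cand\`es and Tao (2007). For the linear model $Y=Z\beta+\epsilon$, their Dantzig selector (DS) minimizes $\|\beta\|_1$ subject to
\[\|n^{-1}Z^\top(Y-Z\beta)\|_\infty\le\gamma .\]
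Antoniadis {\it et al}.\ (2010) carried it over to Cox's model. Fujimori and Nishiyama (2016, Theorems 4.4 and 4.5) proved its $l_q$ consistency for fixed $S$ under conditions on the deterministic information matrix $I$; see also Fujimori (2017). Nishiyama (2026) obtains the $l_1$ and $l_2$ rates $S\gamma$ and $\sqrt S\gamma$ under the localization condition $S\gamma\to0$. For LASSO, Huang {\it et al}.\ (2013) give $l_q$ bounds when $S^2\log p/n$ is small, and Lv {\it et al}.\ (2018) give $l_\infty$ bounds under mutual incoherence. The $l_q$ bounds of Huang {\it et al}.\ and of Fujimori and Nishiyama use the weak cone invertibility factor. As we show in Section 3, for $q>2$ this factor cannot give a smaller order than the $l_2$ rate.

Our aim is to find the optimal $l_q$ rate for all $q$, without the restriction $S^2\log p\lesssim n$. If the rows of $I^{-1}$ are bounded in $l_1$, one might expect the answer $S^{1/q}\sqrt{\log p/n}$. Indeed, in the linear model with a well-conditioned Gaussian design, the corresponding condition gives LASSO the $l_\infty$ rate $\sqrt{\log p/n}$ whenever $S\log p/n\to0$ (Bellec and Zhang (2022, Section 5)). We prove that in Cox's model the answer is
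\begin{equation}\label{rate}
\delta_{n,q}:=S^{1/q}\sqrt{\frac{\log p}{n}}+\frac{S\log p}{n}.
\end{equation}
For $q>2$ the second term dominates once $S>(n/\log p)^{q/(2q-2)}$. For example, if $S=n^{2/3}$ and $p=n^2$, then up to logarithms the $l_2$ rate is $n^{-1/6}$, the $l_\infty$ error of the DS is at most $n^{-1/3}$, and no estimator does better in the worst case.

Theorem 4.5 gives the upper bound, and contains the consistency results of Fujimori and Nishiyama (2016). It shows that the DS attains (\ref{rate}) for $q\le2$ and for $\log n\le q\le\infty$, and for all $q$ if $S^2\log p\le n$. In the remaining cases we attain (\ref{rate}) by adding the linear constraints $Z_i^\top\beta\le M$; we do not know whether they are necessary. Theorem 4.9 gives the lower bound. A term $S\log p/n$ is known in lower bounds for one coefficient of a linear model (Cai and Guo (2017)), where it is produced by correlations between covariates. That argument gives at most $\sqrt{\log p/n}$ when the precision matrix has bounded row sums (Javanmard and Montanari (2018, Proposition 4.2)). Our bound holds for diagonal $I$. Many undetectable covariates act together as a frailty, which changes the hazard ratio of another covariate while keeping the hazards exactly proportional.

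Section 2 describes the model and the estimator, Section 3 compares the matrix conditions, and Section 4 contains the upper and lower bounds.

We write $\|v\|_q$ for the $l_q$ norm, $\|v\|_0$ for the number of non-zero components, $v_A$ for the sub-vector indexed by $A$, and
\[\|v\|_{q,S}:=\max_{|A|\le S}\|v_A\|_q .\]
For a matrix, $\|A\|_\infty:=\max_{j,k}|A_{jk}|$ and $\|A\|_{\row}:=\max_j\sum_k|A_{jk}|$. The vector $1_A$ is the indicator of $A$, $e_1:=1_{\{1\}}$, and $v^{\otimes l}$ means $1,v,vv^\top$ for $l=0,1,2$.

\section{Model set up and estimation procedure}
\subsection{Model set up}
Let $Z=(Z^1,\dots,Z^p)^\top$, $p\ge3$, be a covariate vector. Given $Z$, the survival time $T$ has hazard $\alpha_0(t)\exp(Z^\top\beta_0)$ and is independent of the censoring time $T'$. The data are $n$ independent copies $(X_i,D_i,Z_i)$ of $(X,D,Z)$, where $X=T\wedge T'$ and $D=1_{\{T\le T'\}}$. The baseline hazard $\alpha_0$ and the law of $(Z,T')$ are unknown. We fix a set $T_0$ of $S\ge1$ indices that contains the support of $\beta_0$.

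Put $N_i(t)=1_{\{X_i\le t,D_i=1\}}$, $\bar N=\sum_iN_i$, $Y_i(t)=1_{\{X_i\ge t\}}$ and
\[S_n^l(\beta,t)=\sum_{i=1}^nY_i(t)e^{Z_i^\top\beta}Z_i^{\otimes l},\qquad s^l(t)=\frac1nE S_n^l(\beta_0,t).\]
The normalized log partial likelihood on $[0,\tau]$ is the concave function
\[l_n(\beta)=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_i^\top\beta-\log S_n^0(\beta,t)\}\,dN_i(t).\]
Let $U_n(\beta)=\dot l_n(\beta)$ and $J_n=-\ddot l_n(\beta_0)$. The information matrix is
\[I=\int_0^\tau\left[\frac{s^2}{s^0}(t)-\Big(\frac{s^1}{s^0}\Big)^{\otimes2}(t)\right]s^0(t)\alpha_0(t)\,dt .\]
We use the following conditions, in which $\mathcal V:=\{v\in\mathbb R^p:\|v\|_0\le S,\ \|v\|_2\le1\}$.

\begin{assumption}\label{ass}
For a constant $K\ge1$:
\begin{description}
\item[$(i)$] $\|Z\|_\infty\le K$ and $|Z^\top\beta_0|\le K$ almost surely;
\item[$(ii)$] $E\exp\{(v^\top Z)^2/K^2\}\le2$ for all $v\in\mathcal V$;
\item[$(iii)$] $P(X\ge\tau)\ge1/K$.
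\end{description}
\end{assumption}

In the setting of Fujimori and Nishiyama (2016), $S$, $\|Z\|_\infty$ and $\|\beta_0\|_1$ are bounded and $s^0$ is bounded away from zero. Assumption \ref{ass} then holds with $K$ independent of $n$. Condition $(ii)$ is a restriction only when $S$ grows.

\subsection{Estimation procedure}
For $\gamma>0$ and $M\in[K,\infty]$, let
\begin{equation}\label{ds}
\hat\beta_n\in\argmin_{\beta\in\mathcal B_n}\|\beta\|_1,\qquad
\mathcal B_n:=\Big\{\beta:\|U_n(\beta)\|_\infty\le\gamma,\ \max_{i\le n}Z_i^\top\beta\le M\Big\}.
\end{equation}
Any minimizer may be taken, and $\hat\beta_n:=0$ if the closed set $\mathcal B_n$ is empty. The choice $M=\infty$ is the DS of Antoniadis {\it et al}.\ (2010) and Fujimori and Nishiyama (2016). For finite $M$ we call $\hat\beta_n$ the capped DS.

\section{Matrix conditions}
The estimation error will lie in the cone $C_{T_0}:=\{h:\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1\}$. We recall three factors used by Huang {\it et al}.\ (2013), with their normalization, and add a fourth.

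\begin{defi}
All infima below are over $0\ne h\in C_{T_0}$.
\begin{description}
\item[$(A)$ Compatibility factor]
\[\kappa(T_0;I):=\inf\frac{(S\,h^\top Ih)^{1/2}}{\|h_{T_0}\|_1}.\]
\item[$(B)$ Weak cone invertibility factor]
\[F_q(T_0;I):=\inf\frac{S^{1/q}\,h^\top Ih}{\|h_{T_0}\|_1\|h\|_q}.\]
\item[$(C)$ Restricted eigenvalue]
\[RE(T_0;I):=\inf\frac{(h^\top Ih)^{1/2}}{\|h\|_2}.\]
\item[$(D)$ Sparse invertibility factor]
\[\Phi_q(T_0;I):=\inf\frac{\|Ih\|_{q,S}}{\|h\|_q}.\]
\end{description}
\end{defi}

For $q=\infty$, factor $(D)$ is the cone invertibility factor of Ye and Zhang (2010). The norm $\|\cdot\|_{q,S}$ is convenient because it is dominated both by $S^{1/q}\|\cdot\|_\infty$ and, for $q\ge2$, by $\|\cdot\|_{2,S}$.

Every $h\in C_{T_0}$ satisfies $\|h\|_1\le2\sqrt S\|h\|_2$. If its components are arranged by decreasing modulus and cut into blocks of size $S$, the $l_2$ norms of the blocks add up to at most $\|h\|_2+\|h\|_1/\sqrt S$. Hence, for any seminorm $|\cdot|_*$,
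\begin{equation}\label{shell}
|h|_*\le3\|h\|_2\sup_{v\in\mathcal V}|v|_*,\qquad h\in C_{T_0}\cup\mathcal V.
\end{equation}

\begin{lem}\label{factors}
Let $2\le q\le\infty$.
\begin{description}
\item[$(i)$] $F_q(T_0;I)\le2\|I\|_\infty S^{1/q-1/2}$.
\item[$(ii)$] $\Phi_q(T_0;I)\ge\frac13RE^2(T_0;I)S^{1/q-1/2}$.
\item[$(iii)$] If $\|I^{-1}\|_{\row}\le K$, then $RE^2(T_0;I)\ge1/K$ and $\Phi_q(T_0;I)\ge1/(4K)$.
\end{description}
\end{lem}
\begin{proof}
$(i)$ Take $h$ supported on $T_0$, with one component $\pm1$ and the others $\pm S^{-1/2}$. Then $\|h\|_1\ge\sqrt S$ and $\|h\|_q\ge1$. Averaging over the signs shows that $h^\top Ih\le2\|I\|_\infty$ for some choice of them.

$(ii)$ By (\ref{shell}), $h^\top Ih\le3\|h\|_2\|Ih\|_{2,S}\le3S^{1/2-1/q}\|h\|_2\|Ih\|_{q,S}$. Now use $\|h\|_q\le\|h\|_2$.

$(iii)$ By symmetry and interpolation, $I^{-1}$ has norm at most $K$ on every $l_q$. The case $q=2$ gives the first claim. Write $Ih=v'+v''$, where $v'$ keeps the $S$ largest components of $Ih$ in modulus. Then $S^{1/q}\|v''\|_\infty\le\|v'\|_q=\|Ih\|_{q,S}$, so that
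\[\|h\|_{q,S}\le\|I^{-1}v'\|_q+S^{1/q}\|I^{-1}v''\|_\infty\le2K\|Ih\|_{q,S}.\]
Let $A$ index the $S$ largest components of $h\in C_{T_0}$. We have $\|h_{A^c}\|_1\le\|h_A\|_1$, and for finite $q$ this gives
$\|h_{A^c}\|_q^q\le\min_{j\in A}|h_j|^{q-1}\|h_A\|_1\le\|h_A\|_q^q$.
Thus $\|h\|_q\le2\|h\|_{q,S}$, which is also true for $q=\infty$.
\end{proof}

By $(i)$, an error bound of the form $S^{1/q}\gamma/F_q$ is at least of order $\sqrt S\gamma$, even if $I$ is the identity. By $(iii)$, $\Phi_q$ does not have this defect. Also $RE\le\kappa\le2\sqrt S\,RE$. So for fixed $S$, a positive lower bound on either $\kappa$ or $RE$ gives one on both $RE$ and $\Phi_q$.

\section{Main results}
\subsection{Upper bounds}
We prepare four lemmas. In this subsection Assumption \ref{ass} is in force, and $c,C$ denote positive constants that depend only on $K$ and may change from line to line. Put
\[\epsilon_n=\sqrt{S\log p/n},\qquad\Psi(y)=e^y-1-y,\qquad\psi(y)=\min(y^2,|y|).\]
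We write $E_t,\Var_t,\Cov_t$ for moments of arrays indexed by $i=1,\dots,n$ under the weights $w_i(t)=Y_i(t)e^{Z_i^\top\beta_0}/S_n^0(\beta_0,t)$. For example, $J_n=n^{-1}\int_0^\tau\Cov_t(Z,Z)\,d\bar N(t)$. Given $h\in\mathbb R^p$, the letter $x$ stands for the array $x_i=Z_i^\top h$. We often use $\bar N(\tau)\le n$.

The first lemma is Lemma 3.3$(ii)$ of Huang {\it et al}.\ (2013), applied to covariates whose differences are bounded by $2K$.

\begin{lem}\label{score}
For all $\gamma>0$, $P(\|U_n(\beta_0)\|_\infty>\gamma)\le2p\exp\{-n\gamma^2/(8K^2)\}$.
\end{lem}

The second lemma compares $J_n$ with $I$ along sparse directions, and shows that the large values of $x$ carry little weight.

\begin{lem}\label{event}
If $\epsilon_n\le c$, there is an event $\Omega_n$ with $P(\Omega_n)\ge1-C/p$ on which, for all $h\in C_{T_0}\cup\mathcal V$ and $t\in[0,\tau]$,
\begin{gather}
\|(J_n-I)h\|_{2,S}\le C\epsilon_n\|h\|_2,\label{hess}\\
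E_tx^2\le C\|h\|_2^2,\qquad E_t\psi(x)^2\le C\|h\|_2^2(\|h\|_2+\epsilon_n)^2.\label{mom}
\end{gather}
\end{lem}
\begin{proof}
Taking a $1/2$-net of the unit ball for each support, we get $\mathcal N\subset\mathcal V$ with $|\mathcal N|\le(5p)^S\le p^{3S}$ such that $\sup_{\mathcal V}|\cdot|_*\le2\max_{\mathcal N}|\cdot|_*$ for every seminorm.

Fix $u,v\in\mathcal N$. Let $\xi_i$ be $e^{Z_i^\top\beta_0}$ times one of $1$, $u^\top Z_i$, $v^\top Z_i$, $(u^\top Z_i)(v^\top Z_i)$. By Assumption \ref{ass}, $Ee^{|\xi_1|/K'}\le2$ with $K'=3K^2e^K$. Put
\[\Xi=\sup_{t\le\tau}\Big|\sum_i\{\xi_iY_i(t)-E\xi_iY_i(t)\}\Big|.\]
We symmetrize with independent signs (van der Vaart and Wellner (1996, Lemma 2.3.1)). Given the data, the symmetrized supremum is at most the maximal partial sum in the order of decreasing $X_i$. L\'evy's inequality therefore gives, for $0\le2\lambda K'\le1$,
\[Ee^{\lambda\Xi}\le4\{E\cosh(2\lambda\xi_1)\}^n\le4\exp(4n\lambda^2K'^2).\]
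Here we used $\cosh(ay)-1\le a^2(e^{|y|}-1)$ for $0\le a\le1$. With $\lambda=\epsilon_n/(2K')$ we obtain $P(\Xi>16K'n\epsilon_n)\le4p^{-7S}$. So, outside an event of probability $16/p$, all these suprema are at most $Cn\epsilon_n$.

Since $s^0\ge e^{-K}/K$ and $\epsilon_n\le c$, it follows that for $t\le\tau$ and $u,v\in\mathcal N$,
\begin{equation}\label{weights}
\max_iw_i(t)\le C/n,\qquad|\Cov_t(u^\top Z,v^\top Z)-H_{uv}(t)|\le C\epsilon_n,
\end{equation}
where $H_{uv}=u^\top\{s^2/s^0-(s^1/s^0)^{\otimes2}\}v$ is deterministic and bounded by $C$. The variables $\int_0^\tau H_{uv}\,dN_i$ are independent and bounded, with mean $u^\top Iv$. By Hoeffding's inequality their average is within $C\epsilon_n$ of this mean, except with probability $2p^{-7S}$. Thus $\max_{u,v\in\mathcal N}|u^\top(J_n-I)v|\le C\epsilon_n$ with probability at least $1-18/p$. The net property and (\ref{shell}) give (\ref{hess}).

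Next put $d=S\log p$ and $\omega_k=k\log(en/k)$, which increases in $k\le n$ and is at least $k$. For $v\in\mathcal N$ and a set $A$ of $k$ individuals, Assumption \ref{ass}$(ii)$ gives
\[P\Big(\sum_{i\in A}(v^\top Z_i)^2>K^2(4d+3\omega_k)\Big)\le2^ke^{-4d-3\omega_k}.\]
As $\binom nk\le e^{\omega_k}$, the sum of these bounds over $v,A,k$ is at most $1/p$. Off the union of these events, the net property and (\ref{shell}) show that the decreasing rearrangement $x_1^*\ge\dots\ge x_n^*$ of $(|x_i|)$ satisfies
\[\sum_{i\le k}(x_i^*)^2\le C\|h\|_2^2(d+\omega_k),\qquad1\le k\le n.\]
The case $k=n$ gives $\sum_ix_i^2\le Cn\|h\|_2^2$. The indices $k$ with $\omega_k\le d$ form an initial segment, so they contribute at most $Cd\|h\|_2^2$ to $\sum_k\psi(x_k^*)^2$. For the other indices $(x_k^*)^2\le C\|h\|_2^2\log(en/k)$, so they contribute at most
\[C\|h\|_2^4\sum_{k\le n}\log^2(en/k)\le Cn\|h\|_2^4.\]
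The bound on the weights in (\ref{weights}) now gives (\ref{mom}).
\end{proof}

We measure the nonlinearity of the score by
\begin{align*}
B_n(h)&:=l_n(\beta_0)+h^\top U_n(\beta_0)-l_n(\beta_0+h),\\
R_n(h)&:=U_n(\beta_0)-U_n(\beta_0+h)-J_nh.
\end{align*}
The usual comparison of Hessians costs a factor $\exp(\max_{i,j}|x_i-x_j|)$, which is the origin of the condition that $S\gamma$ be small. The next lemma has no such factor. Bach (2014) uses an inequality of the same type for logistic regression.

\begin{lem}\label{self}
For $h\in\mathbb R^p$ put $m_t=E_te^x$. Then
\[B_n(h)=\frac1n\int_0^\tau E_t\Psi(x-\log m_t)\,d\bar N(t),\qquad\|R_n(h)\|_\infty\le2KB_n(h).\]
\end{lem}
\begin{proof}
Let $y=x-\log m_t$. The definitions give
\[B_n(h)=-\frac1n\int_0^\tau E_ty\,d\bar N,\qquad
U_n(\beta_0)-U_n(\beta_0+h)=\frac1n\int_0^\tau\Cov_t(e^y,Z)\,d\bar N.\]
Since $E_te^y=1$, we have $-E_ty=E_t\Psi(y)$, which is the first claim. Since $J_nh=n^{-1}\int_0^\tau\Cov_t(y,Z)\,d\bar N$, we have
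\[R_n(h)=\frac1n\int_0^\tau E_t[\Psi(y)(Z-E_tZ)]\,d\bar N.\]
The second claim follows from $\Psi\ge0$ and $\|Z_i-E_tZ\|_\infty\le2K$.
\end{proof}

The last lemma bounds $B_n$ from below and $R_n$ in a stronger norm. Its first part adapts the truncation argument used for generalized linear models (see Negahban {\it et al}.\ (2012)). Put $\Gamma(\beta)=\max\{1,\max_ie^{Z_i^\top\beta}\}$.

\begin{lem}\label{curv}
Let $RE(T_0;I)\ge1/K$ and $\epsilon_n\le c$. There is $c_0\in(0,1]$, depending only on $K$, such that the following hold on $\Omega_n$ for all $h\in C_{T_0}$.
\begin{description}
\item[$(i)$] $B_n(h)\ge\|h\|_2\min(\|h\|_2,c_0)/(64K^2)$.
\item[$(ii)$] If $\|h\|_2\le1$, then $\|J_nh\|_{2,S}\le C\|h\|_2$ and
\[\|R_n(h)\|_{2,S}\le C\,\Gamma(\beta_0+h)\|h\|_2(\|h\|_2+\epsilon_n).\]
\end{description}
\end{lem}
\begin{proof}
$(i)$ Consider the seminorm $Q(x)=(n^{-1}\int_0^\tau\Var_t(x)\,d\bar N)^{1/2}$ on $\mathbb R^n$. By (\ref{shell}) and (\ref{hess}),
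\[Q(x)^2=h^\top J_nh\ge(K^{-2}-C\epsilon_n)\|h\|_2^2\ge\|h\|_2^2/(4K^2).\]
Let a tilde denote projection onto $[-1,1]$. The elementary bound $\Psi(y)\ge\min(|y|,2)^2/4$ shows that $\Psi(a-b)\ge(\tilde a-\tilde b)^2/4$ for all real $a,b$. Hence $B_n(h)\ge Q(\tilde x)^2/4$ by Lemma \ref{self}. As $|x_i-\tilde x_i|\le\psi(x_i)$, (\ref{mom}) gives
\[Q(\tilde x)\ge\frac{\|h\|_2}{2K}-C\|h\|_2(\|h\|_2+\epsilon_n)\ge\frac{\|h\|_2}{4K}\]
when $\|h\|_2\le c_0$ and $c_0,c$ are small. This proves $(i)$ for such $h$. For larger $h$, use the convexity of $B_n$ and $B_n(0)=0$.

$(ii)$ Let $v\in\mathcal V$ and $z_i=v^\top Z_i$. By (\ref{mom}), $|\Cov_t(x,z)|\le C\|h\|_2$, which gives the first bound. For the second, write
\[v^\top R_n(h)=\frac1n\int_0^\tau\frac{\Cov_t(\Psi(x),z)-(m_t-1)\Cov_t(x,z)}{m_t}\,d\bar N(t).\]
By Jensen's inequality, $m_t\ge\exp(E_tx)\ge c$. We have $\Psi(x_i)\le\psi(x_i)$ if $x_i\le1$, and $\Psi(x_i)\le e^{x_i}\le e^K\Gamma(\beta_0+h)\psi(x_i)$ otherwise. So (\ref{mom}) yields
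\[\{E_t\Psi(x)^2\}^{1/2}\le C\,\Gamma(\beta_0+h)\|h\|_2(\|h\|_2+\epsilon_n).\]
Finally $E_tz^2\le C$ and $|m_t-1|\le C\|h\|_2+E_t\Psi(x)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We can now state the upper bound. The idea of bounding $I(\hat\beta_n-\beta_0)$ and then inverting $I$ is familiar from sup-norm bounds for LASSO; see Ye and Zhang (2010) and van de Geer (2014).

\begin{thm}\label{upper}
Suppose that Assumption \ref{ass} holds and $RE(T_0;I)\ge1/K$. There are $c,C>0$, depending only on $K$, with the following property. If
\[4K\sqrt{\log p/n}\le\gamma\le c/\sqrt S,\]
then with probability at least $1-C/p$, for all $M\in[K,\infty]$, the estimator (\ref{ds}) satisfies both bounds below.
\begin{description}
\item[$(i)$] For all $q\in[1,2]$, $\ \|\hat\beta_n-\beta_0\|_q\le CS^{1/q}\gamma$.
\item[$(ii)$] For all $q\in[2,\infty]$,
\[\|\hat\beta_n-\beta_0\|_q\le\frac{2S^{1/q}\gamma+C\,\Gamma_n^{2/q}S\gamma^2}{\Phi_q(T_0;I)},\qquad
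\Gamma_n:=\min\Big\{\Gamma(\hat\beta_n),\frac1{\sqrt S\gamma}\Big\}\le e^M.\]
\end{description}
In particular, the DS without a cap satisfies
\[\|\hat\beta_n-\beta_0\|_\infty\le\frac{2\gamma+CS\gamma^2}{\Phi_\infty(T_0;I)}.\]
\end{thm}
\begin{proof}
Put $r=\sqrt S\gamma$ and $h=\hat\beta_n-\beta_0$, and note that $\epsilon_n\le r\le c\le1$. We work on $\Omega_n\cap\{\|U_n(\beta_0)\|_\infty\le\gamma\}$, which has probability at least $1-C/p$ by Lemmas \ref{score} and \ref{event}. There $\beta_0\in\mathcal B_n$. Hence $\|\hat\beta_n\|_1\le\|\beta_0\|_1$, which implies $h\in C_{T_0}$. Moreover
\[g:=U_n(\beta_0)-U_n(\hat\beta_n)\quad\text{satisfies}\quad\|g\|_\infty\le2\gamma.\]
The vector $g$ is the gradient of the convex function $B_n$ at $h$, so
\[B_n(h)\le h^\top g\le2\gamma\|h\|_1\le4r\|h\|_2.\]
By Lemma \ref{curv}$(i)$, $\min(\|h\|_2,c_0)\le256K^2r$, and this is less than $c_0$ if $c$ is small. Therefore
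\[\|h\|_2\le\min(Cr,1),\qquad\|h\|_1\le CS\gamma,\qquad B_n(h)\le Cr^2.\]
H\"older's inequality gives $(i)$.

For $(ii)$ we use the identity
\[Ih=g-(J_n-I)h-R_n(h).\]
The first term satisfies $\|g\|_{q,S}\le2S^{1/q}\gamma$. By (\ref{hess}), the second satisfies $\|(J_n-I)h\|_{q,S}\le Cr^2$. For the third, Lemma \ref{self} gives $\|R_n(h)\|_\infty\le Cr^2$, while Lemma \ref{curv}$(ii)$ gives both
\[\|R_n(h)\|_{2,S}\le C\,\Gamma(\hat\beta_n)r^2\quad\text{and}\quad
\|R_n(h)\|_{2,S}\le\|g\|_{2,S}+\|J_nh\|_{2,S}\le Cr.\]
Thus $\|R_n(h)\|_{2,S}\le C\Gamma_nr^2$, and
\[\|R_n(h)\|_{q,S}\le\|R_n(h)\|_{2,S}^{2/q}\|R_n(h)\|_\infty^{1-2/q}\le C\,\Gamma_n^{2/q}r^2.\]
Since $\Gamma_n\ge1$, the definition of $\Phi_q$ gives $(ii)$.
\end{proof}

The tuning parameter $\gamma\asymp n^{-\alpha}\log(1+p)\to0$, $\alpha\le1/2$, of Fujimori and Nishiyama (2016) is admissible here for large $n$. By Lemma \ref{factors}$(ii)$, Theorem \ref{upper} gives $\|\hat\beta_n-\beta_0\|_q=O_p(\gamma)$ for all $q$ in their setting.

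\subsection{Lower bounds}
Let $\mathcal P(p,S,K)$ be the set of models of Section 2 with $\tau=1$ and $\|\beta_0\|_0\le S$ that satisfy Assumption \ref{ass} and $\|I^{-1}\|_{\row}\le K$. Let $\mathcal P_{\rm diag}(p,S,K)$ be the subset in which $I$ is diagonal. We construct hard instances in three lemmas. In these lemmas all constants are absolute, and $0<\sigma\le\sigma_0$ for a sufficiently small absolute constant $\sigma_0$.

All our instances have $T'\equiv1$, so $D=1_{\{T\le1\}}$. For $t\le1$, $s^l(t)\alpha_0(t)$ is then $E[Z^{\otimes l}\mid T=t]$ times the density of $T$, whence
\begin{equation}\label{info}
I=E[D\Cov(Z\mid T)].
\end{equation}
If $T$ is exponential with rate $e^v$, then $(X,D)$ has density $\pi_v(t,d)=\exp(dv-te^v)$ with respect to Lebesgue measure on $[0,1]\times\{1\}$ plus a unit mass at $(1,0)$. For $|v|\le2$, this density is bounded above and away from zero, and is Lipschitz in $v$, uniformly in $(t,d)$.

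We start with a two-sample frailty model. It rests on two classical facts: omitting covariates can change a hazard ratio (Gail {\it et al}.\ (1984)), and suitable frailties preserve proportional hazards (see Aalen and Hjort (2002)). Put $z_0=2\sqrt{\log(1/\sigma)}$. Let $\xi,\xi'$ be independent standard normal variables conditioned to lie in $[-z_0,z_0]$. Each conditioning event has probability at least $1-\sigma^2$, and $E\xi^2=1+O(\sigma)$. Define
\[V_0=\sigma\xi,\qquad V_1=\log(e^{\sigma\xi}+e^{\sigma\xi'}).\]
Let $G$ be an independent Bernoulli$(1/2)$ variable and $V=V_G$. Given $(G,V)$, let $T$ be exponential with rate $e^V$. The variables $\bar V_g=V_g-g\log2$ satisfy $|\bar V_g|\le\sigma z_0\le1$. With $\eta=(\xi+\xi')/\sqrt2$ and $\eta'=(\xi-\xi')/\sqrt2$,
\begin{equation}\label{cosh}
\bar V_1=\sigma\eta/\sqrt2+\log\cosh(\sigma\eta'/\sqrt2).
\end{equation}

\begin{lem}\label{frail}
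The hazard of $T$ given $G$ has the form $\alpha_*(t)2^G$. Moreover, there is a number
\[b=\log2-\sigma^2/4+O(\sigma^3)\]
such that $E[D\Cov(G,V-bG\mid T)]=0$, and $E[V-bG\mid T=t]=O(\sigma^2)$ uniformly in $t\in[0,1]$.
\end{lem}
\begin{proof}
Since $e^{V_1}$ is the sum of two independent copies of $e^{V_0}$, we have $P(T>t\mid G=1)=P(T>t\mid G=0)^2$. This is the first claim.

From (\ref{cosh}) and $\log\cosh y=y^2/2+O(y^4)$ we get, for $g=0,1$,
\[E\bar V_g=g\sigma^2/4+O(\sigma^3),\qquad E\bar V_g^2=2^{-g}\sigma^2+O(\sigma^3),\qquad E|\bar V_g|^3=O(\sigma^3).\]
As a function of $w\in[-1,1]$, the density of $T$ at $t\le1$ given $G=g$ and $\bar V_g=w$ is proportional to $1+(1-2^gt)w+O(w^2)$. Bayes' formula gives
\begin{align*}
E[\bar V_G\mid G=g,T=t]&=E\bar V_g+(1-2^gt)E\bar V_g^2+O(\sigma^3)\\
&=\sigma^2(1-t-g/4)+O(\sigma^3).
\end{align*}
Consequently
\[\Cov(G,V\mid T=t)=\{\log2-\sigma^2/4+O(\sigma^3)\}\Var(G\mid T=t).\]
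Take $b=E[D\Cov(G,V\mid T)]/E[D\Var(G\mid T)]$. The last claim follows from $V-bG=\bar V_G+(\log2-b)G$.
\end{proof}

We shall realize $V-bG$ as the joint effect of $m$ bounded covariates. The coefficient of $G$ will then be $b$, while its marginal log hazard ratio is $\log2$. Let $f_m$ be the density of $m^{-1/2}$ times a sum of $m$ independent uniform variables on $[-\sqrt3,\sqrt3]$. For $\theta\in[0.9,1.1]$, let $\rho_g$ be the density of $\theta2^{g/2}(V_g-bg)/\sigma$, which vanishes outside $[-2z_0,2z_0]$. Put $\Delta^2=\sigma^2+(\theta-1)^2$.

\begin{lem}\label{dens}
If $m\ge1/\sigma$, then $f_m>0$ on $[-2z_0,2z_0]$ and, for $g=0,1$,
\[\int\frac{\rho_g^2}{f_m}\le1+C\Delta^2,\qquad\int z^2\frac{\rho_g(z)^2}{f_m(z)}\,dz\le C.\]
\end{lem}
\begin{proof}
Let $\varphi_{\mu,\theta}$ be the $N(\mu,\theta^2)$ density and $\varphi=\varphi_{0,1}$. For $|\mu|\le1$, Gaussian integration gives $\int z^2\varphi_{\mu,\theta}^2/\varphi\le C$ and
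\[\int\frac{\varphi_{\mu,\theta}^2}{\varphi}=\frac{\exp\{\mu^2/(2-\theta^2)\}}{\sqrt{1-(\theta^2-1)^2}}\le1+C\{\mu^2+(\theta-1)^2\}.\]
Clearly $\rho_0\le(1-\sigma^2)^{-1}\varphi_{0,\theta}$. By (\ref{cosh}), $\rho_1$ is the density of $\theta\eta+\mu(\eta')$, where
\[\mu(y)=\sqrt2\,\theta\sigma^{-1}\{\log\cosh(\sigma y/\sqrt2)+\log2-b\}.\]
For $|y|\le2z_0$ we have $|\mu(y)|\le C\sigma(1+y^2)\le1$. The density of $(\eta,\eta')$ at $(u,y)$ is at most $(1-\sigma^2)^{-2}\varphi(u)\varphi(y)1_{\{|y|\le2z_0\}}$. So, by the Cauchy--Schwarz inequality,
\[\rho_1(z)^2\le(1-\sigma^2)^{-4}\int_{|y|\le2z_0}\varphi_{\mu(y),\theta}(z)^2\varphi(y)\,dy.\]
For both values of $g$ it follows that
\begin{equation}\label{gauss}
\int\frac{(\rho_g-\varphi)^2}{\varphi}\le C\Delta^2,\qquad\int z^2\frac{\rho_g^2}{\varphi}\le C.
\end{equation}

To replace $\varphi$ by $f_m$, we use the Edgeworth expansion for densities (Feller (1971, Section XVI.2, Theorem 2)). It applies because the uniform law has all moments and a square integrable characteristic function. It gives, uniformly in $z$,
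\[f_m(z)=\varphi(z)\Big\{1+\sum_{j=1}^{18}m^{-j/2}\mathsf p_j(z)\Big\}+o(m^{-9})\]
with fixed polynomials $\mathsf p_j$. As the third moment vanishes, $\mathsf p_1=0$ and $\mathsf p_2$ has degree $4$. For $|z|\le2z_0\le4\sqrt{\log m}$ we have $\varphi(z)\ge cm^{-8}$. Since $m\ge1/\sigma_0$ is large, on this interval
\[|f_m(z)/\varphi(z)-1|\le C(1+z^4)/m\le1/2.\]
Together with (\ref{gauss}), this proves positivity and the second bound. For the first,
\begin{align*}
\int\frac{\rho_g^2}{f_m}-1=\int\frac{(\rho_g-f_m)^2}{f_m}
&\le4\int_{|z|\le2z_0}\frac{(\rho_g-\varphi)^2+(f_m-\varphi)^2}{\varphi}+\int_{|z|>2z_0}f_m\\
&\le C\Delta^2+Cm^{-2}+2e^{-2z_0^2/3}\le C\Delta^2,
\end{align*}
where the tail of $f_m$ was bounded by Hoeffding's inequality.
\end{proof}

The next lemma builds the models. The choice of $b$ removes the off-diagonal entries in the first row of $I$, and the choice of $\theta$ removes the others.

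\begin{lem}\label{models}
There are absolute constants $C_0,K_0$ such that the following holds for each integer $m$ with $1/\sigma\le m<p$. There are a number $a\ge\sigma/(2\sqrt m)$ and models $P_*$ and $P_A$ in $\mathcal P_{\rm diag}(p,m+1,K_0)$, indexed by the sets $A\subset\{2,\dots,p\}$ of size $m$, with parameters
\[\beta_*=(\log2)e_1,\qquad\beta_A=be_1+a1_A,\]
whose likelihood ratios $L_A=dP_A/dP_*$ for one observation satisfy
\begin{equation}\label{overlap}
E_*[L_AL_{A'}]\le1+C_0\sigma^2\frac{|A\cap A'|}{m}.
\end{equation}
\end{lem}
\begin{proof}
{\it Construction.} In all the models, $Z^1=G$ is Bernoulli$(1/2)$ and $Z^j=2^{-G/2}W_j$ for $j\ge2$. Under $P_*$, the pair $(G,T)$ is as in Lemma \ref{frail}, and the $W_j$ are uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of $(G,T)$. This is a Cox model with parameter $\beta_*$ and baseline hazard $\alpha_*$.

Put $\zeta_A=m^{-1/2}\sum_{j\in A}W_j$ and $a=\sigma/(\theta\sqrt m)$, with $\theta\in[0.9,1.1]$ to be chosen. Under $P_A$, let $Z$ have density $\rho_G(\zeta_A)/f_m(\zeta_A)$ with respect to its law under $P_*$. Given $Z$, let $T$ be exponential with rate $\exp(Z^\top\beta_A)$. Then $\zeta_A$ has density $\rho_g$ given $G=g$, and
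\[Z^\top\beta_A=v_G(\zeta_A),\qquad v_g(z):=bg+2^{-g/2}\sigma z/\theta.\]
So $(G,Z^\top\beta_A,T)$ has the law of $(G,V,T)$. In particular, $\mathcal O:=(G,X,D)$ has the same law under $P_A$ and $P_*$.

{\it Likelihood ratios.} With $\bar\pi_g=E\pi_{V_g}$,
\[L_A=\frac{\rho_G(\zeta_A)}{f_m(\zeta_A)}\cdot\frac{\pi_{v_G(\zeta_A)}(X,D)}{\bar\pi_G(X,D)}.\]
For $|z|\le2z_0$ we have $|\pi_{v_g(z)}-\bar\pi_g|\le CE|v_g(z)-V_g|\le C\sigma(1+|z|)$. Hence $\int\pi_{v_g(z)}^2/\bar\pi_g\le1+C\sigma^2(1+z^2)$, and Lemma \ref{dens} gives
\begin{equation}\label{chi}
E_*(L_A-1)^2\le C\Delta^2.
\end{equation}
Under $P_*$ and given $\mathcal O$, the ratio $L_A$ is a symmetric function of the $m$ i.i.d.\ variables $W_j$, $j\in A$. Its conditional mean is $1$, because the two laws of $\mathcal O$ agree. For a square integrable symmetric function of $m$ i.i.d.\ variables, the conditional expectation given $k$ of them has at most $k/m$ times its variance (Hoeffding (1948, Theorem 5.1)). Thus, for $B\subset A$,
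\begin{equation}\label{proj}
L_{A,B}:=E_*[L_A\mid\mathcal O,W_B]\quad\text{satisfies}\quad E_*(L_{A,B}-1)^2\le C\Delta^2|B|/m.
\end{equation}
If $B=A\cap A'$, then $L_A$ and $L_{A'}$ are independent given $(\mathcal O,W_B)$, and $L_{A,B}=L_{A',B}$. So $E_*[L_AL_{A'}]=E_*L_{A,B}^2$. This proves (\ref{overlap}), provided that $\theta=1+O(\sigma)$.

{\it Information matrices.} We use (\ref{info}). In all the models $I_{11}=E[D\Var(G\mid T)]\ge c$. Put $\iota=E[D2^{-G}]\ge c$. If $W_j$ is uniform and independent of all other variables, the $j$-th row of $I$ has the single non-zero entry $I_{jj}=\iota$. This covers all $j\ge2$ under $P_*$, and all $j\notin A\cup\{1\}$ under $P_A$.

Under $P_A$, the law of $(Z,T)$ is invariant under permutations of the coordinates in $A$. So the entries $I_{1j}$, $j\in A$, are equal. They vanish, since by Lemma \ref{frail}
\[a\sum_{j\in A}I_{1j}=E[D\Cov(G,V-bG\mid T)]=0.\]
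By the same invariance, the $A\times A$ block of $I$ has an eigenvalue $\lambda_1(\theta)$ on $u=1_A/\sqrt m$, and a single eigenvalue $\lambda_2(\theta)$ on the orthogonal complement of $u$. For distinct $j,k\in A$,
\[\lambda_1(\theta)=\frac{\theta^2}{\sigma^2}E[D\Var(V-bG\mid T)],\qquad\lambda_2(\theta)=\tfrac12E_A[D(Z^j-Z^k)^2].\]
We choose $\theta$ to make them equal.

Note that $E_*[D(u^\top Z)^2]=\iota$ and $E_*(u^\top Z)^4\le C$. At $\theta=1$, (\ref{chi}) and the Cauchy--Schwarz inequality give $E_A[D(u^\top Z)^2]=\iota+O(\sigma)$. Also $E_A[u^\top Z\mid T=t]=O(\sigma)$ for $t\le1$, by Lemma \ref{frail}. Therefore $\lambda_1(\theta)=\theta^2\lambda_1(1)=\theta^2\iota+O(\sigma)$. In the same way, (\ref{proj}) with $B=\{j,k\}$ gives $\lambda_2(\theta)=\iota+O(\Delta/\sqrt m)$. Thus
\[\lambda_1(\theta)-\lambda_2(\theta)=(\theta^2-1)\iota+O\big(\sigma+|\theta-1|/\sqrt m\big),\qquad0.9\le\theta\le1.1.\]
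Dilation is continuous in $L^1(\mathbb R)$, so $P_A$ is continuous in $\theta$ in total variation, and the left-hand side is continuous. For a large absolute constant $C_1$ and small $\sigma_0$, it has opposite signs at $\theta=1\pm C_1\sigma$. We take a zero $\theta$ between these points; it can be chosen independently of $A$. Then $I$ is diagonal, with diagonal entries at least $c$.

{\it Assumption \ref{ass}.} In all the models $\|Z\|_\infty\le\sqrt3$, the linear predictor is bounded by $2$, and $P(X\ge1)\ge\exp(-e^2)$. By Hoeffding's inequality there is an absolute $C$ with $E_*\exp\{(v^\top Z)^2/C\}\le2$ whenever $\|v\|_2\le1$. Since $E_*L_A^2\le2$, the Cauchy--Schwarz inequality gives $E_A\exp\{(v^\top Z)^2/(2C)\}\le2$.
\end{proof}

We now prove the lower bound. As in Cai and Guo (2017), we test a single model against a mixture over supports. The infima below are over all estimators based on the $n$ observations.

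\begin{thm}\label{lower}
There is an absolute constant $K_0$ such that for every $\nu\in(0,1]$ there are $c,C_2,p_0>0$, depending only on $\nu$, with the following property. Let $K\ge K_0$, $p\ge\max(p_0,S^{2+\nu})$ and $S\log p\le n$.
\begin{description}
\item[$(i)$] If $S^3\log p\ge C_2n$, then
\[\inf_{\tilde\beta}\sup_{P\in\mathcal P_{\rm diag}(p,S,K)}P\Big(|\tilde\beta_1-\beta_{01}|\ge c\,\frac{S\log p}{n}\Big)\ge\frac14.\]
\item[$(ii)$] For every $q\in[1,\infty]$, with $\delta_{n,q}$ as in (\ref{rate}),
\[\inf_{\tilde\beta}\sup_{P\in\mathcal P(p,S,K)}P\big(\|\tilde\beta-\beta_0\|_q\ge c\,\delta_{n,q}\big)\ge\frac14.\]
\end{description}
\end{thm}
\begin{proof}
$(i)$ Put
\[c_1=\min\Big(\sigma_0^2,\frac{\nu}{20C_0}\Big),\qquad C_2=\frac8{c_1},\qquad m=S-1,\qquad\sigma^2=\frac{c_1m\log p}{n}.\]
The hypotheses give $S^2\ge C_2$, so $m\ge S/2$. They also give $\sigma\le\sigma_0$ and $m^2\sigma^2\ge1$. Thus Lemma \ref{models} applies. Let $\bar P$ be the average of the product measures $P_A^n$, and let $A,A'$ be independent and uniformly distributed. By (\ref{overlap}),
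\[1+\chi^2(\bar P,P_*^n)=E\big[(E_*L_AL_{A'})^n\big]\le E\,p^{\nu|A\cap A'|/20}.\]
The moment generating function of the hypergeometric variable $|A\cap A'|$ is at most that of a binomial variable with parameters $m$ and $m/(p-1)$ (Hoeffding (1963, Theorem 4)). Since $m^2/p\le p^{-\nu/3}$, the last expectation is at most
\[\exp\Big(\frac{m^2p^{\nu/20}}{p-1}\Big)\le\exp(2p^{-\nu/4})\le2\]
for $p\ge p_0$. So the total variation distance between $\bar P$ and $P_*^n$ is at most $1/2$. The first coefficient is $\log2$ under $P_*$, and is $b\le\log2-\sigma^2/8$ under every $P_A$. For any estimator, therefore,
\[P_*^n\big(|\tilde\beta_1-\log2|\ge\sigma^2/16\big)+\bar P\big(|\tilde\beta_1-b|\ge\sigma^2/16\big)\ge\frac12.\]
This proves $(i)$.

$(ii)$ We first recall the usual packing argument. For $1\le m\le S$, take $m$ disjoint blocks in $\{2,\dots,p\}$ of size $N=\lfloor(p-1)/m\rfloor\ge\sqrt p/2$, and consider the sets with one element in each block. At most $2^mN^{m/2}$ of them differ from a given one in at most $m/2$ blocks. For $p\ge p_0$, greedy selection thus gives at least $(\sqrt N/2)^m\ge p^{m/5}$ sets whose pairwise symmetric differences have size at least $m$.

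Suppose that models $P_A$ have parameters $\beta'+a1_A$ with a common $\beta'$, and that the Kullback--Leibler divergences of the $P_A^n$ from one fixed law are at most $(m/20)\log p$. By Fano's inequality, any estimator then satisfies
\begin{equation}\label{fano}
\max_AP_A^n\Big(\|\tilde\beta-\beta'-a1_A\|_q\ge\frac{am^{1/q}}2\Big)\ge1-\frac{(m/20)\log p+\log2}{(m/5)\log p}\ge\frac12.
\end{equation}

If $S^3\log p\ge C_2n$, we use the models of part $(i)$. By (\ref{overlap}), their divergences from $P_*^n$ are at most $nC_0\sigma^2\le(m/20)\log p$, and $a\ge\frac12\sqrt{c_1\log p/n}$. So (\ref{fano}) gives the first term of $\delta_{n,q}$ and $(i)$ gives the second. The larger of the two terms is at least $\delta_{n,q}/2$.

If $S^3\log p<C_2n$, then $S\log p/n\le\sqrt{C_2\log p/n}$, and only the first term is needed. Let $m=S$, let $Z$ consist of independent random signs, and take $\alpha_0\equiv1$, $T'\equiv1$ and the parameters $a1_A$ with $a=c_2\sqrt{\log p/n}$. For small $c_2=c_2(\nu)$ we have $aS\le1$, so Assumption \ref{ass} holds with an absolute constant. By the properties of $\pi_v$, the divergence of $P_A^n$ from the model with parameter $0$ is at most $Cna^2S$. This is at most $(m/20)\log p$ for small $c_2$.

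It remains to bound $\|I^{-1}\|_{\row}$ in these models. The density of $T$ given $Z$ is bounded below on $[0,1]$. So (\ref{info}) gives $v^\top Iv\ge c_3\Var(v^\top Z)=c_3\|v\|_2^2$ with an absolute $c_3$. All off-diagonal entries of $I$ outside the $A\times A$ block vanish. By permutation invariance this block is $\lambda_1\Pi+\lambda_2(\mathrm{Id}-\Pi)$, where all entries of $\Pi$ equal $1/m$ and $\lambda_1,\lambda_2\ge c_3$. Hence $\|I^{-1}\|_{\row}\le3/c_3$. After enlarging $K_0$, these models lie in $\mathcal P(p,S,K)$, and (\ref{fano}) completes the proof.
\end{proof}

The two theorems together identify the rate.

\begin{cor}
Fix $K\ge K_0$ and $\nu\in(0,1]$. Let $p\to\infty$ with $p\ge S^{2+\nu}$ and $S\log p\le cn$, where $c=c(K)$ is small. For every $q\in[1,\infty]$, the minimax rate in probability for the $l_q$ loss over $\mathcal P(p,S,K)$ is
\[S^{1/q}\sqrt{\frac{\log p}{n}}+\frac{S\log p}{n}.\]
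With $\gamma=4K\sqrt{\log p/n}$, the capped DS with $M=K$ attains it for all $q$ simultaneously. The DS without a cap attains it for $q\in[1,2]\cup[\log n,\infty]$, and for all $q$ if $S^2\log p\le n$.
\end{cor}
\begin{proof}
The lower bound is Theorem \ref{lower}$(ii)$. By Lemma \ref{factors}$(iii)$, Theorem \ref{upper} applies throughout the class, with $\Phi_q\ge1/(4K)$. Its part $(i)$ covers $q\le2$, so let $q\ge2$. If $M=K$, then $\Gamma_n\le e^K$. If $q\ge\log n$, then $\Gamma_n^{2/q}\le n^{1/q}\le e$. If $S^2\log p\le n$, then $S\gamma\le4K$ and
\[\Gamma_n^{2/q}S\gamma^2\le S^{1/q}\gamma\,(S\gamma)^{1-2/q}\le4KS^{1/q}\gamma.\]
In each case Theorem \ref{upper}$(ii)$ gives a bound of order $\delta_{n,q}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aalen, O.O. and Hjort, N.L. (2002). Frailty models that yield proportional hazards. {\it Statist. Probab. Lett.} {\bf 58}, 335--342.
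\item Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.} {\bf 10}, 1100--1120.
\item Antoniadis, A., Fryzlewicz, P. and Letu\'e, F. (2010). The Dantzig selector in Cox's proportional hazards model. {\it Scand. J. Stat.} {\bf 37}, 531--552.
\item Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. {\it J. Mach. Learn. Res.} {\bf 15}, 595--627.
\item Bellec, P.C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. {\it Bernoulli} {\bf 28}, 713--743. Section numbers refer to arXiv:1902.08885.
\item Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. {\it Ann. Statist.} {\bf 39}, 3092--3120.
\item Cai, T.T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.} {\bf 45}, 615--646.
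\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} {\bf 35}, 2313--2351.
\item Cox, D.R. (1972). Regression models and life-tables. {\it J. Roy. Statist. Soc. Ser. B} {\bf 34}, 187--220.
\item Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Fujimori, K. (2017). Cox's proportional hazards model with a high-dimensional and sparse regression parameter. arXiv:1710.10416.
\item Fujimori, K. and Nishiyama, Y. (2016). The $l_q$ consistency of the Dantzig selector for Cox's proportional hazards model. arXiv:1605.04059.
\item Gail, M.H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. {\it Biometrika} {\bf 71}, 431--444.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.
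\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}, 13--30.
\item Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. {\it Ann. Statist.} {\bf 41}, 1142--1165.
\item Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. {\it Ann. Statist.} {\bf 46}, 2593--2622.
\item Lv, S., You, M., Lin, H., Lian, H. and Huang, J. (2018). On the sign consistency of the Lasso for the high-dimensional Cox model. {\it J. Multivariate Anal.} {\bf 167}, 79--96.
\item Negahban, S.N., Ravikumar, P., Wainwright, M.J. and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. {\it Statist. Sci.} {\bf 27}, 538--557.
\item Nishiyama, Y. (2026). Oracle high-dimensional $M$-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.
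\item Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. {\it Stat. Med.} {\bf 16}, 385--395.
\item van de Geer, S. (2014). Worst possible sub-directions in high-dimensional models. arXiv:1403.7023.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. {\it J. Mach. Learn. Res.} {\bf 11}, 3519--3540.
\end{list}
\end{document}
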